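\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\one}{\mathds{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\MN}{M^{[N]}}
\newcommand{\op}{\mathrm{op}}

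\begin{document}
\title{$\epsilon$-Nash Equilibria of Linear-Quadratic Graphon Mean Field Games with Common Noise beyond the Critical Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
This paper concerns the scalar linear-quadratic graphon mean field game (LQ-GMFG) with common noise of Xu, Gou, Huang and Gao. The limit game has no square-integrable equilibrium once the horizon $T$ reaches an explicit value $T_*\in(0,\infty]$. We show that the finite games can nevertheless be solved approximately. The graphon is arbitrary, and we assume only that the limit game \emph{without} common noise is solvable, which holds outside a locally finite set of horizons. We construct decentralized $\epsilon$-Nash equilibria with $\epsilon=O(d^2+e^2+\kappa)$ for $T<T_*$ and $\epsilon=O(d+e^2+\kappa)$ for $T\ge T_*$. Here $d$ is the cut-norm error of the $N$-node graph, $e$ is the error in the initial means, and $\kappa\le 1/N$ is the largest weight of one agent. Under explicit nondegeneracy conditions, both exponents of $d$ are optimal, and the solvability assumption is necessary, for feedback strategies whose offsets depend on the graph only through the agent's own edges. For $T>T_*$ and graphs converging in cut norm, the costs in any $\epsilon$-Nash equilibrium diverge at least like $1/(\epsilon+\kappa)$. A network security model on a random graph illustrates the results.
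\end{minipage}
\end{center}

\section{Introduction}

Since the work of Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, games with many weakly coupled agents have been treated in two steps. One first finds an equilibrium of a limit game, and then turns it into an $\epsilon$-Nash equilibrium of the finite game. For homogeneous linear-quadratic games with $K$ agents, the classical error is $O(K^{-1/2})$, and Huang and Yang \cite{HY} improved it to $O(K^{-1})$.

When the agents interact through a dense graph, the limit is described by a graphon \cite{Lovasz}. The resulting graphon mean field games are due to Caines and Huang \cite{CH}, and their linear-quadratic versions were analyzed in \cite{GTC,GCH,ACL}. Lacker and Soret \cite{LS} constructed approximate equilibria whose error, averaged over the agents, vanishes under convergence in cut norm. Neuman and Tuschmann \cite{NT} proved convergence of equilibria for games with memory.

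Common noise makes the mean field random \cite{CDL}. Xu, Gou, Huang and Gao \cite{XGHG} introduced it into the LQ-GMFG with $N$ nodes, where node $l$ carries a cluster $\cC_l$ of agents. Their main result \cite[Theorem 4.1]{XGHG} assumes a graphon of finite rank, together with a monotonicity condition or the global solvability of certain Riccati equations. It gives an $\epsilon$-Nash equilibrium with
\begin{equation}\label{old}
\epsilon=O(\delta_K^{1/2}),\qquad \delta_K=E_N^2+(E_N')^2+\frac{1}{\min_l|\cC_l|}.
\end{equation}
Here $E_N$ is a row-wise $L^1$ distance between the graph and the graphon, and $E_N'$ is the error in the initial means. The bound vanishes only if every cluster grows and $E_N\to0$. The latter fails for Erd\H{o}s--R\'enyi graphs. More recently, Chen and Shi \cite{CS} treated more general graphon dynamics with common noise under monotonicity-type conditions. Liu and Firoozi \cite{LF} treated games in Hilbert spaces under a short horizon or monotonicity. Djete \cite{Djete} obtained existence and approximation results for general graphons, with bounded coefficients. Each of these constructions starts from an equilibrium of the limit game.

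Our main subject is the regime in which the limit game of \cite{XGHG} has \emph{no} square-integrable equilibrium. This happens for every horizon $T\ge T_*$, where $T_*$ is the first zero of an explicit family of functions. We allow any graphon and assume only that the limit game without common noise is solvable (Assumption \ref{ass}). Put $\kappa_N=1/(N\min_l|\cC_l|)$, and let $d_N$ be the graph error in \eqref{errors}, which is at most $E_N$ and at most four times the cut-norm error. We prove three results.

\begin{enumerate}[(1)]
\item There are decentralized $\epsilon$-Nash equilibria, for all agents at once and for any cluster sizes, with
\[
\epsilon=O\big(d_N^2+(E_N')^2+\kappa_N\big)\ \text{ if }T<T_*,\qquad
\epsilon=O\big(d_N+(E_N')^2+\kappa_N\big)\ \text{ if }T\ge T_*
\]
(Theorem \ref{main}). The hypotheses of \cite{XGHG} imply Assumption \ref{ass} and $T<T_*$, and the first bound is $O(\delta_K)$. The second bound is still $O(\delta_K^{1/2})$.

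\item Suppose the coefficients satisfy $QH\ne DQ_T$ and $E_N'\to0$. Consider feedback strategies whose offsets depend on the graph only through the agent's own edges. For small $r$, the best Nash error that they can guarantee on all large graphs within distance $r$ of the graphon in cut norm has exact order $r$ when $T\ge T_*$. It has exact order $r^2$ when $T<T_*$, provided the network affects the response to the common noise. If Assumption \ref{ass} fails, it has order $1$ (Theorem \ref{minimax}).

\item If $T>T_*$ and the graphs converge in cut norm, then for large $N$ every $\epsilon$-Nash equilibrium, even a centralized one, has average cost at least $c/(\epsilon+\kappa_N)-1$ (Theorem \ref{cost}). Our strategies attain this order for small $\epsilon$ above a constant multiple of $d_N+(E_N')^2+\kappa_N$.
\end{enumerate}

The construction rests on the following observation. In the eigendirection with eigenvalue $\lambda$, an equilibrium must amplify a common shock arriving at time $s$ by a factor $1/h_\lambda(T-s)$. For $T\ge T_*$, one of these factors is not square integrable. We discard the shocks that arrive while $|h_\lambda(T-s)|\le\delta$. This creates a Nash error of order $\delta$ and leaves a mean field with second moment of order $1/\delta$. The graph error then contributes $d_N^2/\delta$, and we balance the two terms.

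Several ingredients are known. The spectral decomposition is that of \cite{GCH,XGHG}. Solvability criteria for linear forward-backward equations in terms of the fundamental matrix go back to Yong \cite{Yong}, and Theorem \ref{limit}(i) is an adaptation of them. The notion of approximate solvability is due to Ma and Yong \cite{MY}. Without common noise, Huang and Zhou \cite{HZ} showed that the fixed point problem can be solvable although the Riccati equation blows up, and Lacker \cite{Lacker} gave a linear-quadratic example with no equilibrium. The gain of a square for $T<T_*$ is the graphon counterpart of \cite{HY}. The lower bound in (2) compares two indistinguishable instances, as in Le Cam's method. To our knowledge, the rate beyond $T_*$, the three minimax regimes and the cost bound are new.

Section 2 fixes the graphon notation. Section 3 describes the games and constructs approximate solutions of the limit problem. Section 4 proves the three results. Section 5 treats a network security example, and Section 6 lists open questions. As in \cite{XGHG}, states are scalar and coefficients are constant.

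\medskip
\noindent\emph{Notation}: $L^2=L^2[0,1]$ has inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, $\|\cdot\|_{\op}$ for the operator norm on $L^2$, and $\one$ for the constant function $1$. The positive constants $c,C$ may depend on the coefficients, $T$, the moment bounds $C_\mu,C_\sigma$ and the limit data $M,\mu$. They do not depend on $N$, the graph, the cluster sizes, the strategies, or the parameters $\delta$, $r$ and $\lambda\in[-1,1]$.

\section{Preliminaries}

A graphon is a symmetric measurable function $M:[0,1]^2\to[-1,1]$. We identify it with the compact self-adjoint operator $(M\phi)(\alpha)=\int_0^1M(\alpha,\alpha')\phi(\alpha')d\alpha'$. It satisfies $\|M\phi\|_\infty\le\|\phi\|_1\le\|\phi\|_2$. Fix an orthonormal basis $\{\phi_k\}$ of $L^2$ with $M\phi_k=\lambda_k\phi_k$, zero eigenvalues included. Then $\sum_k\lambda_k^2\le1$.

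The cut norm of a kernel $W$ is $\|W\|_\Box=\sup_{S_1,S_2}|\int_{S_1\times S_2}W|$. For symmetric $W$ with $|W|\le2$,
\begin{equation}\label{cut}
\|W\phi\|_1\le4\|W\|_\Box\|\phi\|_\infty,\qquad \|W\|_\Box\le\|W\|_{\op},\qquad \|W\|_{\op}^4\le32\|W\|_\Box .
\end{equation}
The first inequality is \cite[Lemma 8.11]{Lovasz}, and the second is immediate. For the third, write the trace of $W^4$ as a fourfold integral, fix two adjacent variables, and apply the first.

Let $P_1,\dots,P_N$ be the uniform partition of $[0,1]$, and let $\Pi_N$ be the operator that averages over its cells. We identify a vector in $\mathbb R^N$ with a step function $Y$, whose value on $P_q$ is written $Y^q$. A graph is a symmetric matrix $[m_{ql}]$ with entries in $[-1,1]$. Its step graphon $\MN$ equals $m_{ql}$ on $P_q\times P_l$, so $\MN=\Pi_N\MN=\MN\Pi_N$. Define
\begin{equation}\label{errors}
E_N=\max_qN\|(\MN-M)\one_{P_q}\|_1,\qquad d_N=\sup_{\|\phi\|_\infty\le1}\|\Pi_N(\MN-M)\phi\|_1 .
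\end{equation}
By symmetry, $\|\Pi_N(\MN-M)\phi\|_\infty\le E_N\|\phi\|_\infty$. Hence
\begin{equation}\label{dN}
d_N\le\min\{E_N,\ 4\|\MN-M\|_\Box\}\le 2 .
\end{equation}

\section{LQ-GMFGs with common noise}

This section recalls the model of \cite{XGHG}, writes the limit game as a linear fixed point equation, and solves that equation exactly or approximately.

\subsection{Finite population problems}

Node $q$ carries a nonempty cluster $\cC_q$, and $K=\sum_q|\cC_q|$. Agent $i\in\cC_q$ has state and cost
\begin{gather}
dx^i_t=(Ax^i_t+Bu^i_t+Dz^i_t)dt+\Sigma dw^i_t+\Sigma_0dW^0_t,\qquad
z^i_t=\frac1N\sum_{l=1}^N\frac{m_{ql}}{|\cC_l|}\sum_{j\in\cC_l}x^j_t,\label{state}\\
J_i=E\Big\{\int_0^T\big[Q(x^i_t-\nu^i_t)^2+R(u^i_t)^2\big]dt+Q_T(x^i_T-\nu^i_T)^2\Big\},\qquad \nu^i=H(z^i+\eta).\notag
\end{gather}
The coefficients are real, with $Q,Q_T\ge0$ and $R>0$. We take $B\ne0$, since otherwise the zero controls form an exact equilibrium. The Brownian motions $W^0,w^1,\dots,w^K$ and the initial states are mutually independent. For $i\in\cC_q$ we have $Ex_0^i=\mu_q$, $|\mu_q|\le C_\mu$ and $\mathrm{Var}(x_0^i)\le C_\sigma$. The step function $(\mu_q)$ is denoted by $\mu^{[N]}$.

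Let $(\cF_t)$ be the augmented filtration of all noises and initial states, and $(\cF^0_t)$ that of $W^0$. For $\mathbb H=\mathbb R$ or $L^2$, let $\cU(\mathbb H)$ be the space of $(\cF_t)$-progressively measurable $\mathbb H$-valued processes with $\|v\|_\cU<\infty$, and let $\cS(\mathbb H)$ be the subspace of mean-square continuous ones, normed by $\|\cdot\|$, where
\[
\|v\|_\cU^2=E\int_0^T|v_t|_{\mathbb H}^2dt,\qquad \|x\|^2=\|x\|_\cU^2+E|x_T|_{\mathbb H}^2 .
\]
We omit $\mathbb H$ when it is $\mathbb R$. The admissible controls are the elements of $\cU$. All martingales below are square integrable. By martingale representation, each martingale $n$ has a $dW^0$-integrand. We write $\int_{[0,t]}k_s\,dn_s=k_0n_0+\int_0^tk_s\,dn_s$.

Let $b=B^2/(2R)$, and let $f$ be the solution on $[0,T]$ of the standard Riccati equation
\[
\dot f=bf^2-2Af-2Q,\qquad f_T=2Q_T .
\]
A \emph{profile} is a family of strategies
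\begin{equation}\label{profile}
u^i_t=-\frac B{2R}(f_tx^i_t+\gamma^i_t),\qquad \gamma^i\in\cU .
\end{equation}
We call $\gamma^i$ the \emph{offset} of agent $i$. Every $K$-tuple of admissible controls is produced by some profile.

\begin{definition}
The Nash gap $\epsilon_i$ of agent $i$ is $J_i$ minus the infimum of the costs she can obtain by switching alone to another control in $\cU$. A profile is an $\epsilon$-Nash equilibrium if $\max_i\epsilon_i\le\epsilon$.
\end{definition}

During a deviation, the other agents may keep their feedback laws \eqref{profile}, as in \cite[Section 4]{XGHG}, or keep their control processes. All our results hold under either convention.

\subsection{Limit graphon mean field game problems}

Put $a_t=A-bf_t$ and $\Psi(t,s)=\exp\int_s^ta_\tau d\tau$. For $v\in\cU(\mathbb H)$, $z\in\cS(\mathbb H)$ and a martingale $\zeta$, define
\begin{gather*}
(\cV v)_t=\int_0^t\Psi(t,s)v_sds,\qquad (\cI\zeta)_t=\int_{[0,t]}\Psi(t,s)d\zeta_s,\\
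(\cG z)_t=-E\Big[2Q_TH\Psi(T,t)z_T+\int_t^T\Psi(s,t)(2QH-Df_s)z_sds\,\Big|\,\cF_t\Big],\\
\mathring g_t=-2H\eta\Big(Q_T\Psi(T,t)+Q\int_t^T\Psi(s,t)ds\Big),\qquad \cL=\cV(D-b\cG).
\end{gather*}
Thus $g=\cG z$ is the unique solution of
\begin{equation}\label{bsde}
dg_t=\big[-a_tg_t+(2QH-Df_t)z_t\big]dt+d(\text{martingale}),\qquad g_T=-2Q_THz_T .
\end{equation}
Adding $\mathring g$ adds $2QH\eta$ to the drift and $-2Q_TH\eta$ to the terminal value. These operators preserve $(\cF^0_t)$-adaptedness, and they commute with deterministic bounded operators and functionals on $L^2$. The kernel of $\cV^k$ is $\Psi(t,s)(t-s)^{k-1}/(k-1)!$, and
\begin{equation}\label{bounds}
\|\cV^kv\|\le\frac{C^k}{(k-1)!}\|v\|_\cU\quad(k\ge1),\qquad \|\cG z\|+\|\cL z\|\le C\|z\|,\qquad \|\cI\zeta\|^2\le CE|\zeta_T|_{\mathbb H}^2 .
\end{equation}

The limit game is given by a graphon $M$ and a measurable function $\mu$ with $|\mu|\le C_\mu$. We put $E_N'=\|\mu^{[N]}-\mu\|_1$. The agent with label $\alpha$ has initial mean $\mu(\alpha)$. Her dynamics and cost are those above, with $z^i$ replaced by a given $(\cF_t^0)$-adapted process $z^\alpha$. By \cite[Propositions 3.1 and 3.2]{XGHG} and strict convexity, her optimal control is $-\frac B{2R}(fx^\alpha+\mathring g+\cG z^\alpha)$. The conditional mean of her state given $W^0$ is then $\xi(\alpha)+\cL z^\alpha$, where
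\[
\xi=\cI(\mu+\Sigma_0W^0\one)-b(\cV\mathring g)\one .
\]
Consistency requires $z$ to be the image of these conditional means under $M$. This leads to the following definition.

\begin{definition}
An equilibrium of the limit game is an $(\cF^0_t)$-adapted $\psi\in\cS(L^2)$ such that
\[
\psi=\cT\psi,\qquad\text{where}\quad \cT\psi=\xi+\cL M\psi .
\]
\end{definition}

The solutions found in \cite{XGHG} are equilibria in this sense. To analyze the equation, define for $\lambda\in\mathbb R$
\[
\cH_\lambda=\begin{pmatrix}-(A+D\lambda)&b\\2Q(1-H\lambda)&A\end{pmatrix},\qquad
\begin{pmatrix}h_\lambda(\tau)\\ \tilde h_\lambda(\tau)\end{pmatrix}=e^{\tau\cH_\lambda}\begin{pmatrix}1\\2Q_T(1-H\lambda)\end{pmatrix}.
\]
The function $h_\lambda$ is analytic and does not depend on $T$.

\begin{lemma}\label{hlemma}
\begin{enumerate}[(i)]
\item If $H\lambda\le1$, then $h_\lambda(\tau)\ge e^{-(A+D\lambda)\tau}$ for $\tau\ge0$. At most $H^2$ indices $k$ satisfy $H\lambda_k>1$.
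\item All zeros of $h_\lambda$ are simple. For $|\lambda|\le1$ and $\delta>0$,
\[
\int_0^T\one_{\{|h_\lambda(\tau)|\le\delta\}}d\tau\le C\delta,\qquad
\int_0^T\frac{\one_{\{|h_\lambda(\tau)|>\delta\}}}{h_\lambda(\tau)^2}d\tau\le\frac C\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $H\lambda\le1$, the off-diagonal entries of $\cH_\lambda$ are nonnegative, so all entries of $e^{\tau\cH_\lambda}$ are nonnegative. Hence $\tilde h_\lambda\ge0$ and $h_\lambda'\ge-(A+D\lambda)h_\lambda$, which gives the bound. The count follows from $\sum_k\lambda_k^2\le1$.

(ii) By the Cayley--Hamilton theorem, $h_\lambda$ solves a homogeneous linear equation of second order. Since $h_\lambda(0)=1$, the functions $h_\lambda$ and $h_\lambda'$ have no common zero. By compactness, there are $c_0,C_0>0$ with $|h_\lambda|+|h_\lambda'|\ge2c_0$ and $|h_\lambda''|\le C_0$ on $[0,T]$ for all $|\lambda|\le1$.

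Divide $[0,T]$ into a fixed number of intervals of length at most $c_0/(2C_0)$, and let $\delta\le c_0$. If one of them contains a point where $|h_\lambda|\le\delta$, then $|h_\lambda'|\ge c_0/2$ throughout it. It therefore contributes at most $4\delta/c_0$ to the first integral. This proves the first bound, which is trivial for $\delta>c_0$. Finally, $h^{-2}=\int_{|h|}^\infty2y^{-3}dy$, so the second integral is at most $\int_\delta^\infty2y^{-3}Cy\,dy=2C/\delta$.
\end{proof}

Next we solve the equation in a single eigendirection, with general forcing:
\begin{equation}\label{scalar}
x=\lambda\cL x+\cI\zeta+\cV v .
\end{equation}
Here $|\lambda|\le1$, $\zeta$ is a real martingale and $v\in\cU$. Put
\begin{gather*}
\vartheta_\lambda(t,s)=(1,0)e^{(s-t)\cH_\lambda}(1,f_s)^\top,\qquad
(\cD_\lambda v)_t=E\Big[\int_t^T\vartheta_\lambda(t,s)v_sds\,\Big|\,\cF_t\Big],\\
\Theta_t=E\Big[\int_0^Te^{s\cH_\lambda}(1,f_s)^\top v_sds\,\Big|\,\cF_t\Big],\qquad
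\pi^v_t=\int_{[0,t]}(1,0)e^{-s\cH_\lambda}d\Theta_s .
\end{gather*}
The martingale $\pi^v$ is linear in $v$, and
\begin{equation}\label{pibound}
\|\cD_\lambda v\|^2+E|\pi^v_T|^2\le C\|v\|_\cU^2 .
\end{equation}
If $v$ is deterministic, $\pi^v$ is constant. For $v=b\mathring g$, this constant is
\[
\ell_\lambda=b\int_0^T\vartheta_\lambda(0,s)\mathring g_sds .
\]

\begin{lemma}\label{structure}
A process $x\in\cS$ solves \eqref{scalar} if and only if there is a martingale $n$ such that, for all $t\in[0,T]$,
\begin{equation}\label{rep}
x_t=h_\lambda(T-t)n_t-(\cD_\lambda v)_t,\qquad \int_{[0,t]}h_\lambda(T-s)dn_s=\zeta_t+\pi^v_t .
\end{equation}
In that case $n_t=E[x_T|\cF_t]$.
\end{lemma}

\begin{proof}
Equation \eqref{scalar} says that $x_0=\zeta_0$ and $dx=(ax+D\lambda x-bg+v)dt+d\zeta$, where $g$ solves \eqref{bsde} with $z=\lambda x$. Substitute $p=fx+g$ and use the equation of $f$. We obtain the equivalent system
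\begin{equation}\label{fbsde}
\begin{aligned}
dx&=[(A+D\lambda)x-bp+v]dt+d\zeta, & x_0&=\zeta_0,\\
dp&=[-2Q(1-H\lambda)x-Ap+fv]dt+d(\text{martingale}),\quad & p_T&=2Q_T(1-H\lambda)x_T .
\end{aligned}
\end{equation}
Let $U=(x,p)^\top$. The drift in \eqref{fbsde} is $-\cH_\lambda U+(1,f)^\top v$, so $e^{t\cH_\lambda}U_t-\int_0^te^{s\cH_\lambda}(1,f_s)^\top v_sds$ is a martingale. With $n_t=E[x_T|\cF_t]$, the terminal condition gives
\begin{equation}\label{U}
U_t=\begin{pmatrix}h_\lambda(T-t)\\ \tilde h_\lambda(T-t)\end{pmatrix}n_t-e^{-t\cH_\lambda}\Big(\Theta_t-\int_0^te^{s\cH_\lambda}(1,f_s)^\top v_sds\Big).
\end{equation}
Conversely, for any martingale $n$, the process \eqref{U} has the drift and the terminal condition in \eqref{fbsde}, and $x_T=n_T$. The first component of \eqref{U} is the first identity in \eqref{rep}. Its initial value plus its martingale part equals $\int_{[0,t]}h_\lambda(T-s)dn_s-\pi^v_t$. The system \eqref{fbsde} holds exactly when this equals $\zeta_t$.
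\end{proof}

The following consequence underlies all our negative results.

\begin{lemma}\label{test}
Let $G$ be a graphon, let $v\in\cU(L^2)$, and let $\zeta$ be an $L^2$-valued martingale with $dW^0$-integrand $\Sigma_0\one$. Suppose that $X\in\cS(L^2)$ satisfies
\[
X=\cI\zeta-b(\cV\mathring g)\one+\cL GX+\cV v .
\]
Let $G\phi=\lambda\phi$ with $\|\phi\|_2=1$, and let $\theta$ be the $dW^0$-integrand of $E[\langle X_T,\phi\rangle|\cF_t]$. Then, with $C$ independent of $G$ and $\phi$:
\begin{enumerate}[(i)]
\item $\|h_\lambda(T-\cdot)\theta-\Sigma_0\langle\one,\phi\rangle\|_\cU\le C\|v\|_\cU$;
\item if $h_\lambda$ has a zero in $[0,T]$, then $|\Sigma_0\langle\one,\phi\rangle|\sqrt\delta\le C(\delta\|X\|+\|v\|_\cU)$ for $0<\delta\le T$;
\item if $h_\lambda(T)=0$, then $|\langle E\zeta_0-\ell_\lambda\one,\phi\rangle|\le C\|v\|_\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $\langle X,\phi\rangle$ solves \eqref{scalar} with martingale $\langle\zeta,\phi\rangle$ and forcing $\langle v,\phi\rangle-b\mathring g\langle\one,\phi\rangle$. By Lemma \ref{structure},
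\[
\int_{[0,t]}h_\lambda(T-s)dn_s=\langle\zeta_t-\ell_\lambda\one,\phi\rangle+\pi_t^{\langle v,\phi\rangle}.
\]
Comparing $dW^0$-integrands and using \eqref{pibound} gives (i). Taking expectations at $t=0$ gives (iii).

For (ii), choose an interval of length $\delta$ in $[0,T]$ that contains a zero of $h_\lambda(T-\cdot)$. On it, $|h_\lambda(T-\cdot)|\le C\delta$. Restrict (i) to this interval and use $\|\theta\|_\cU\le\|X\|$.
\end{proof}

We now define the set of eigenvalues excited by the common noise, and the critical horizon:
\[
\Lambda_0=\{\lambda_k:\ \Sigma_0\langle\one,\phi_k\rangle\ne0\},\qquad
T_*=\inf\{\tau>0:\ h_\lambda(\tau)=0\text{ for some }\lambda\in\Lambda_0\},
\]
with $\inf\emptyset=\infty$. By Lemma \ref{hlemma}, $T_*>0$, and the infimum is attained when it is finite. Our only solvability assumption is the following.

\begin{assumption}\label{ass}
$\langle\mu-\ell_{\lambda_k}\one,\phi_k\rangle=0$ for every $k$ such that $h_{\lambda_k}(T)=0$.
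\end{assumption}

By Lemma \ref{hlemma}, there is no such $k$ unless $T$ belongs to a locally finite subset of $[0,\infty)$.

Write $\beta_k=\langle\one,\phi_k\rangle$. Let $n^k_0=\langle\mu-\ell_{\lambda_k}\one,\phi_k\rangle/h_{\lambda_k}(T)$ if $h_{\lambda_k}(T)\ne0$, and $n^k_0=0$ otherwise. For $\delta>0$, define
\begin{equation}\label{psidelta}
\begin{aligned}
n^k_t&=n^k_0+\Sigma_0\beta_k\int_0^t\frac{\one_{\{|h_{\lambda_k}(T-s)|>\delta\}}}{h_{\lambda_k}(T-s)}\,dW^0_s,\\
\psi^\delta_t&=\sum_k\Big(h_{\lambda_k}(T-t)n^k_t+b\beta_k\int_t^T\vartheta_{\lambda_k}(t,s)\mathring g_sds\Big)\phi_k .
\end{aligned}
\end{equation}
The stochastic integral is omitted when $\Sigma_0\beta_k=0$. If $T<T_*$, we also allow $\delta=0$.

\begin{theorem}\label{limit}
Let $M$ be any graphon.
\begin{enumerate}[(i)]
\item The limit game has an equilibrium if and only if Assumption \ref{ass} holds and $T<T_*$. In that case $\psi^0$ is an equilibrium.
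\item Under Assumption \ref{ass}, whether or not $T<T_*$, for $0<\delta\le3$,
\[
\|\cT\psi^\delta-\psi^\delta\|^2\le C\delta,\qquad \|\psi^\delta\|^2\le C/\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let Assumption \ref{ass} hold. By Lemma \ref{hlemma}(i), the nonzero numbers $|h_{\lambda_k}(T)|$ are bounded away from zero. Also $\sum_k\beta_k^2=1$ and the $\ell_{\lambda_k}$ are bounded. Hence $\sum_k(n_0^k)^2\le C$, and Lemma \ref{hlemma}(ii) gives $\sum_kE(n^k_T)^2\le C/\delta$. So the series in \eqref{psidelta} converges in mean square, uniformly in $t$, and $\|\psi^\delta\|^2\le C/\delta$.

For every $k$ we have $h_{\lambda_k}(T)n_0^k=\langle\mu,\phi_k\rangle-\ell_{\lambda_k}\beta_k$. By Lemma \ref{structure}, $\langle\psi^\delta,\phi_k\rangle$ solves \eqref{scalar} with $\lambda=\lambda_k$, $v=-b\beta_k\mathring g$ and
\[
\zeta_t=\langle\mu,\phi_k\rangle+\Sigma_0\beta_k\int_0^t\one_{\{|h_{\lambda_k}(T-s)|>\delta\}}dW^0_s .
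\]
Therefore
\begin{equation}\label{defect}
\langle\cT\psi^\delta-\psi^\delta,\phi_k\rangle_t=\Sigma_0\beta_k\int_0^t\Psi(t,s)\one_{\{|h_{\lambda_k}(T-s)|\le\delta\}}dW^0_s .
\end{equation}
It\^o's isometry and Lemma \ref{hlemma}(ii) now prove (ii).

If also $T<T_*$, Lemma \ref{hlemma}(i) shows that the functions $h_\lambda$, $\lambda\in\Lambda_0$, have a common positive lower bound on $[0,T]$. The same argument then applies with $\delta=0$, and \eqref{defect} vanishes.

Conversely, let $\psi$ be an equilibrium. Apply Lemma \ref{test} with $G=M$, $X=\psi$, $\zeta=\mu+\Sigma_0W^0\one$ and $v=0$. Part (iii) gives Assumption \ref{ass}. Letting $\delta\to0$ in part (ii) shows that no $h_\lambda$ with $\lambda\in\Lambda_0$ vanishes on $[0,T]$.
\end{proof}

\begin{remark}
If $\Sigma_0=0$, then $T_*=\infty$. Assumption \ref{ass} does not involve $\Sigma_0$, so it says exactly that the limit game without common noise has an equilibrium.
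\end{remark}

\section{$\epsilon$-Nash equilibrium}

We first convert approximate solutions of the limit game into $\epsilon$-Nash equilibria, and then prove the lower bounds. Recall that $\kappa_N=1/(N\min_l|\cC_l|)$.

\subsection{Construction and error estimates}

For any profile, define the \emph{residual} of agent $i$ by
\begin{equation}\label{residual}
\rho^i=\frac B{2R}(\mathring g+\cG z^i-\gamma^i).
\end{equation}
Put $\zeta^i=x_0^i+\Sigma w^i+\Sigma_0W^0$. Then \eqref{state} and \eqref{profile} become
\begin{equation}\label{xi}
x^i=\cI\zeta^i-b\cV\mathring g+\cL z^i+B\cV\rho^i,\qquad u^i=\rho^i-\frac B{2R}(fx^i+\mathring g+\cG z^i).
\end{equation}
The next lemma compares the Nash gap with the square of the residual, in both directions.

\begin{lemma}\label{gap}
For every profile and every agent $i$,
\[
J_i\le C(1+\|z^i\|^2+\|\rho^i\|_\cU^2),\qquad
\epsilon_i\le C(\|\rho^i\|_\cU^2+\kappa_N^2J_i),\qquad
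\|\rho^i\|_\cU^2\le C(\epsilon_i+\kappa_N^2J_i).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{xi} and \eqref{bounds}.

Let agent $i$ replace her control process $u^i$ by $u^i+\hat u$, with $\hat u\in\cU$. The resulting changes $\hat x^j,\hat z^j$ are linear in $\hat u$. Let $y$ solve $\dot y=Ay+B\hat u$, $y_0=0$. Put $e^i=\hat x^i-y$, and $e^j=\hat x^j$ for $j\ne i$. Under either convention on deviations,
\[
\dot e^j=a^je^j+D\hat z^j,\qquad e^j_0=0,\qquad |\hat z^j|\le\max_k|e^k|+\kappa_N|y|,
\]
where each $a^j$ is $A$ or $a$. Gronwall's inequality, applied pathwise to $\max_k|e^k|$, gives
\begin{equation}\label{impact}
\|e^i\|+\|\hat z^i\|\le C\kappa_N\|\hat u\|_\cU .
\end{equation}

Write $[x,y]=E\{Q\int_0^Tx_ty_tdt+Q_Tx_Ty_T\}$, and let $\tilde y=y+e^i-H\hat z^i$. The cost changes by $2\mathsf l(\hat u)+\mathsf q(\hat u)$, where
\[
\mathsf l(\hat u)=RE\int_0^Tu^i\hat u\,dt+[x^i-\nu^i,\tilde y],\qquad \mathsf q(\hat u)=R\|\hat u\|_\cU^2+[\tilde y,\tilde y].
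\]
We have $R\|\hat u\|_\cU^2\le\mathsf q(\hat u)\le C\|\hat u\|_\cU^2$ and $\epsilon_i=\sup_{\hat u}(-2\mathsf l(\hat u)-\mathsf q(\hat u))$. Hence
\begin{equation}\label{dual}
c\|\mathsf l\|_*^2\le\epsilon_i\le C\|\mathsf l\|_*^2,
\end{equation}
where $\|\cdot\|_*$ is the dual norm of $\cU$. Let $\mathsf l_0$ be $\mathsf l$ with $\tilde y$ replaced by $y$. By \eqref{impact} and the Cauchy--Schwarz inequality,
\begin{equation}\label{l0}
\|\mathsf l-\mathsf l_0\|_*\le C\kappa_N\sqrt{J_i}.
\end{equation}

To compute $\mathsf l_0$, put $P=fx^i+\mathring g+\cG z^i$. By \eqref{bsde}, \eqref{xi} and the equation of $f$,
\[
dP=[-AP-2Q(x^i-\nu^i)+Bf\rho^i]dt+d(\text{martingale}),\qquad P_T=2Q_T(x^i_T-\nu^i_T).
\]
It\^o's formula for $Py$ gives $2[x^i-\nu^i,y]=E\int_0^T(BP\hat u+Bf\rho^iy)dt$. Since $u^i+\frac B{2R}P=\rho^i$,
\[
\mathsf l_0(\hat u)=RE\int_0^T\rho^i\Big(\hat u+\frac B{2R}fy\Big)dt .
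\]
The map $\hat u\mapsto\hat u+\frac B{2R}fy$ is bounded on $\cU$, with bounded inverse $\tilde u\mapsto\tilde u-bf\cV\tilde u$. So $c\|\rho^i\|_\cU\le\|\mathsf l_0\|_*\le C\|\rho^i\|_\cU$. Together with \eqref{dual} and \eqref{l0}, this proves the other two bounds.
\end{proof}

Let $X$, $\bar\rho$ and $\zeta$ be the step functions whose values on $P_q$ are the averages of $x^i$, $\rho^i$ and $\zeta^i$ over $\cC_q$. Put $Z=\MN X$, so that $z^i=Z^q$ for $i\in\cC_q$. Averaging \eqref{xi} gives
\begin{equation}\label{X}
X=\Xi+\cL\MN X+B\cV\bar\rho,\qquad \Xi=\cI\zeta-b(\cV\mathring g)\one .
\end{equation}
Moreover,
\begin{equation}\label{Xi}
\Xi=\xi+\Psi(\cdot,0)(\mu^{[N]}-\mu)+\varsigma,
\end{equation}
where the components $\varsigma^1,\dots,\varsigma^N$ are independent and centered, with $\|\varsigma^l\|^2\le C/|\cC_l|$.

Given an $(\cF^0_t)$-adapted $\psi\in\cS(L^2)$, we use the strategies
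\begin{equation}\label{strategy}
u^i=-\frac B{2R}\big(fx^i+\mathring g+\cG\hat Z^q\big)\quad(i\in\cC_q),\qquad \hat Z=\MN\cT\psi .
\end{equation}
Since $\hat Z^q=\sum_lm_{ql}\int_{P_l}\cT\psi$, agent $i$ needs only her own state, the common noise and her own row of the graph. The strategies of \cite{XGHG} have the same form, with $\hat Z=\Pi_NM\psi$ for an equilibrium $\psi$.

\begin{proposition}\label{transfer}
Under \eqref{strategy}, every agent satisfies $J_i\le C(1+\|\psi\|^2)$ and
\[
\epsilon_i\le C\Big[\|\cT\psi-\psi\|^2+(d_N^2+\kappa_N^2)(1+\|\psi\|^2)+(E_N')^2+\kappa_N\Big],
\]
with $C$ independent of $\psi$. If $\psi$ is an equilibrium and $\hat Z=\Pi_NM\psi$ is used instead, the same bounds hold with $E_N$ in place of $d_N$.
\end{proposition}

\begin{proof}
For a process with values in step functions, write $\|Y\|_{\max}=\max_q\|Y^q\|$. The operator $\MN$ is a contraction for this norm. For both choices of $\hat Z$ we have $\rho^i=\frac B{2R}\cG(Z-\hat Z)^q$. So \eqref{X} reads $X=\Xi+\cL\hat Z+D\cV(Z-\hat Z)$, and
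\[
Z-\hat Z=F+D\cV\MN(Z-\hat Z),\qquad F=\MN(\Xi+\cL\hat Z)-\hat Z .
\]
Iterating this identity and using \eqref{bounds}, we get
\begin{equation}\label{ZF}
\max_i\|\rho^i\|_\cU+\|Z-\hat Z\|_{\max}\le C\|F\|_{\max}.
\end{equation}
By \eqref{Xi} and independence,
\begin{equation}\label{noise}
\|\MN(\Xi-\xi)\|_{\max}^2\le C\Big((E_N')^2+\frac1{N^2}\sum_l\frac1{|\cC_l|}\Big)\le C\big((E_N')^2+\kappa_N\big).
\end{equation}

Put $\varphi=\cT\psi$. Suppose that $\Phi$ is a bounded linear functional on $L^2$ with $|\Phi\phi|\le d\|\phi\|_\infty$ for all bounded $\phi$. Then
\begin{equation}\label{functional}
\|\Phi\varphi\|\le\|\Phi\xi\|+\|\cL\Phi M\psi\|\le Cd(1+\|\psi\|),
\end{equation}
because $\xi$ is a combination of the bounded functions $\mu$ and $\one$, and $\|M\psi_t\|_\infty\le\|\psi_t\|_2$.

For $\hat Z=\MN\varphi$, the identity $\varphi=\xi+\cL M\psi$ gives
\begin{equation}\label{F}
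F=\MN(\Xi-\xi)+\cL\MN(\MN-M)\varphi+\cL\MN M(\varphi-\psi).
\end{equation}
For each $q$,
\[
|(\MN(\MN-M)\phi)^q|\le\|\Pi_N(\MN-M)\phi\|_1\le d_N\|\phi\|_\infty .
\]
So \eqref{functional} applies to the middle term of \eqref{F}, with $d=d_N$. With \eqref{noise}, this yields
\[
\|F\|_{\max}\le C\big(E_N'+\sqrt{\kappa_N}+d_N(1+\|\psi\|)+\|\varphi-\psi\|\big).
\]
If $\psi=\varphi$ and $\hat Z=\Pi_NM\psi$, then $F=\MN(\Xi-\xi)+\Pi_N(\MN-M)\varphi$. In this case \eqref{functional} gives the same estimate with $E_N$ in place of $d_N$.

In both cases, $\|F\|_{\max}+\|\hat Z\|_{\max}\le C(1+\|\psi\|)$. Now \eqref{ZF} and the first bound of Lemma \ref{gap} give the estimate for $J_i$. The second bound of that lemma gives the estimate for $\epsilon_i$.
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{main}
Let $M$ be any graphon, and let Assumption \ref{ass} hold. The following statements hold for every $N$, every graph and all cluster sizes.
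\begin{enumerate}[(i)]
\item If $T<T_*$, the strategies \eqref{strategy} with $\psi=\psi^0$ form an $\epsilon$-Nash equilibrium with
\[
\epsilon=C\big(d_N^2+(E_N')^2+\kappa_N\big),\qquad\text{and}\qquad \max_iJ_i\le C .
\]
\item If $T\ge T_*$ and $d_N+\kappa_N\le\delta\le3$, the strategies \eqref{strategy} with $\psi=\psi^\delta$ form an $\epsilon$-Nash equilibrium with
\[
\epsilon=C\big(\delta+(E_N')^2\big),\qquad\text{and}\qquad \max_iJ_i\le C/\delta .
\]
In particular, $\delta=d_N+\kappa_N$ gives $\epsilon=C\big(d_N+(E_N')^2+\kappa_N\big)$.
\end{enumerate}
Thus one can achieve $\epsilon\to0$ whenever $N\to\infty$, $\|\MN-M\|_\Box\to0$ and $E_N'\to0$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{limit} with Proposition \ref{transfer}. In case (ii), this gives
\[
\epsilon_i\le C\Big(\delta+\frac{d_N^2+\kappa_N^2}{\delta}+(E_N')^2+\kappa_N\Big)\le C\big(\delta+(E_N')^2\big).
\]
The last assertion follows from \eqref{dN} and $\kappa_N\le1/N$.
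\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 4.1]{XGHG}, the limit game has an equilibrium. By Theorem \ref{limit}(i), case (i) then applies. The last statement of Proposition \ref{transfer} also improves \eqref{old} to $O(\delta_K)$ for the original strategies of \cite{XGHG}.
\end{remark}

\begin{example}
The graphon $M(\alpha,\alpha')=1-\max(\alpha,\alpha')$ has infinite rank, with eigenvalues $4/(k\pi)^2$ for odd $k$ \cite{GCH}. The finite-rank truncation in \cite{XGHG} leaves a term in the error bound that does not vanish with $N$. Take $m_{ql}=M(q/N,l/N)$, so that $d_N\le1/N$. If $H\le\pi^2/4$, Lemma \ref{hlemma}(i) and Theorem \ref{main}(i) give $\epsilon=O(N^{-2}+(E_N')^2+\kappa_N)$ for every $T$. For arbitrary $H$, Theorem \ref{main} gives $\epsilon=O(N^{-1}+(E_N')^2)$ outside a locally finite set of horizons.
\end{example}

\subsection{Lower bounds}

The cost bound in Theorem \ref{main}(ii) diverges as $\delta\to0$. We first show that the costs must diverge. Let $\bar J$ and $\bar\epsilon$ be the averages of $J_i$ and $\epsilon_i$, with weight $1/(N|\cC_q|)$ for $i\in\cC_q$.

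\begin{theorem}\label{cost}
Suppose that $T>T_*$ and $\|\MN-M\|_\Box\to0$. There is $c>0$ such that, for all large $N$, every profile satisfies
\[
(1+\bar J)(\bar\epsilon+\kappa_N)\ge c .
\]
\end{theorem}

\begin{proof}
Choose $k$ with $\Sigma_0\beta_k\ne0$ and $h_{\lambda_k}(T_*)=0$. By Lemma \ref{hlemma}, $\lambda_k\neq0$, so it is an isolated eigenvalue of finite multiplicity $m$. The same lemma shows that $h_{\lambda_k}$ changes sign at $T_*$. Choose a closed interval centered at $\lambda_k$ that contains no other point of the spectrum of $M$, and such that $h_\lambda$ has a zero in $(0,T)$ for every $\lambda$ in it.

By \eqref{cut}, $\|\MN-M\|_{\op}\to0$. The resolvent formula shows that the spectral projections of $\MN$ for this interval converge in norm to that of $M$. For large $N$ they have rank $m$. Hence $\MN$ has a unit eigenfunction $\phi$ with eigenvalue in the interval and $\langle\one,\phi\rangle^2\ge\beta_k^2/(2m)$. Lemma \ref{test}(ii), applied to \eqref{X}, gives
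\[
\delta\le C(\delta^2\|X\|^2+\|\bar\rho\|_\cU^2),\qquad 0<\delta\le T .
\]

Let $\bar u$ be the step function of cluster averages of the controls. Then $R\|\bar u\|_\cU^2\le\bar J$ and $dX=(AX+D\MN X+B\bar u)dt+d\zeta$, so $\|X\|^2\le C(1+\bar J)$. Jensen's inequality and Lemma \ref{gap} give $\|\bar\rho\|_\cU^2\le C(\bar\epsilon+\kappa_N^2\bar J)$. Thus, for some constant $C_1\ge1$,
\[
\delta\le C_1\big[(\delta^2+\kappa_N^2)(1+\bar J)+\bar\epsilon\big],\qquad 0<\delta\le T .
\]
Take $\delta=2C_1(\bar\epsilon+\kappa_N)$. If $\delta>T$, the claim is immediate. Otherwise $\delta/2\le2C_1\delta^2(1+\bar J)$, which gives the claim.
\end{proof}

We turn to the exponents of $d_N$. A \emph{local rule} assigns to each agent $i\in\cC_q$ an offset $\gamma^i\in\cU$ that depends on the graph only through the row $(m_{ql})_{l\le N}$. The rule may use $M$, $\mu$, $N$, the cluster sizes, the initial laws and the radius $r$ below. The offsets may depend on the noises and initial states of all agents. For each $N$, fix the cluster sizes and initial laws, and define
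\[
\mathcal E_N(r)=\inf_{\text{local rules}}\ \sup_{\|\MN-M\|_\Box\le r}\ \max_i\epsilon_i .
\]
We need one more lemma. It concerns the operator
\[
\cK_\lambda=\lambda^2\cG\sum_{k\ge0}(\lambda D\cV)^k\cL,
\]
which is bounded on $\cS$, uniformly in $|\lambda|\le1$.

\begin{lemma}\label{coercive}
Suppose that $QH\ne DQ_T$.
\begin{enumerate}[(i)]
\item There is a jointly continuous function $\Gamma_\lambda(s,t)$, defined for $|\lambda|\le1$ and $0\le s\le t\le T$, such that every martingale $n$ satisfies
\[
\big(\cK_\lambda[h_\lambda(T-\cdot)n]\big)_t=\int_{[0,t]}\Gamma_\lambda(s,t)dn_s .
\]
If $h_\lambda\not\equiv h_0$, then $\omega_\lambda(s)=\int_s^T\Gamma_\lambda(s,t)^2dt$ is positive for all $s<T$.
\item Every solution of \eqref{scalar} satisfies $\|x\|^2\le C\big(E\zeta_T^2+\|v\|_\cU^2+\|\cK_\lambda x\|_\cU^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

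\begin{theorem}\label{minimax}
Let $M$ be any graphon. Suppose that $QH\ne DQ_T$ and $E_N'\to0$. In each of the cases below, there are $c,C,r_0>0$ such that
\[
c\,r^\chi\le\mathcal E_N(r)\le C\,r^\chi\qquad\text{for }0<r\le r_0\text{ and }N\ge N_0(r):
\]
\begin{enumerate}[(a)]
\item $\chi=2$, if Assumption \ref{ass} holds, $T<T_*$, and $h_\lambda\not\equiv h_0$ for some $\lambda\in\Lambda_0$;
\item $\chi=1$, if Assumption \ref{ass} holds and $T\ge T_*$;
\item $\chi=0$, if Assumption \ref{ass} fails.
\end{enumerate}
\end{theorem}

Since $h_\lambda'(0)-h_0'(0)=-\lambda(D+2bQ_TH)$, the last condition in (a) holds whenever $\Sigma_0M\one\ne0$ and $D+2bQ_TH\ne0$.

\begin{proof}
For fixed $\psi$, \eqref{strategy} is a local rule. The upper bounds in (a) and (b) follow from \eqref{dN} and Theorem \ref{main}, with $\delta=5r$ in case (b). For (c), use Proposition \ref{transfer} with $\psi=0$. We now prove the lower bounds. The symbol $O(s)$ denotes a process whose norm $\|\cdot\|$ is at most $Cs$.

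\emph{Step 1: two graphs.} Let $S$ be multiplication by the indicator of the union of the cells $P_q$ with $q$ odd, and let $\Upsilon=2S-I$. The step graphons
\[
G=\Pi_NM\Pi_N,\qquad G'=G-rSGS
\]
take values in $[-1,1]$ and have the same even rows. As $N\to\infty$, $\Pi_N\to I$ strongly and $\Upsilon\to0$ weakly. Since $M$ is compact, $\|G-M\|_{\op}$, $\|M\Upsilon M\|_{\op}$ and $\|M\Upsilon\xi\|$ tend to zero. Also $\|\mu^{[N]}-\mu\|_2\to0$, and $\|M\Upsilon\varsigma\|^2\le C/N$ by independence. In view of \eqref{Xi}, for $N\ge N_0(r)$,
\begin{equation}\label{large}
\|G-M\|_{\op}\le r^2,\quad \|M\Upsilon M\|_{\op}\le r^4,\quad \|M\Upsilon\Xi\|\le r,\quad \|\mu^{[N]}-\mu\|_2\le r,\quad \kappa_N\le r^2 .
\end{equation}
For $N\ge2$, the odd cells have total length at most $2/3$. So $\|G'-M\|_\Box\le r^2+\frac49r\le r$ when $r\le1/2$, and both graphs enter the supremum defining $\mathcal E_N(r)$.

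Fix a local rule and run it on both graphs with the same noises and initial states. Primes refer to $G'$. Let $\epsilon$ be the largest Nash gap in the two games, and put
\[
L=\|X'\|,\qquad \Delta=X'-X,\qquad
\varrho^2=\sum_q\sum_{i\in\cC_q}\frac{\|\rho^i\|_\cU^2+\|\rho'^{\,i}\|_\cU^2}{N|\cC_q|}.
\]
By Jensen's inequality, $\|\bar\rho\|_\cU$ and $\|\bar\rho'\|_\cU$ are at most $\varrho$. Let $v=B\bar\rho'+(D-b\cG)(G'-M)X'$. Then \eqref{X} gives
\begin{equation}\label{Xprime}
X'=\Xi+\cL MX'+\cV v,\qquad \|v\|_\cU\le C(\varrho+rL).
\end{equation}

\emph{Step 2: the even nodes.} Agents at even nodes use the same offsets in both games. By \eqref{residual},
\[
(I-S)(\bar\rho'-\bar\rho)=\frac B{2R}(I-S)G\,\cG\Delta .
\]
For every $\phi\in L^2$ we have $\|M\phi\|_2^2=2\|(I-S)M\phi\|_2^2+\langle\phi,M\Upsilon M\phi\rangle$. With \eqref{large}, these two identities yield
\begin{equation}\label{blind}
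\|M\cG\Delta\|_\cU\le C(\varrho+r^2\|\Delta\|).
\end{equation}
Subtracting the two versions of \eqref{X} gives $\Delta=\cL G\Delta-r\cL SGSX'+O(\varrho)$. Since $\cL M\Delta=D\cV M\Delta-b\cV M\cG\Delta$, it follows from \eqref{large} and \eqref{blind} that
\[
(I-D\cV M)\Delta=-r\cL SMSX'+O(\varrho+r^2\|\Delta\|+r^2L).
\]
By \eqref{bounds}, $I-D\cV M$ has the bounded inverse $\cR=\sum_{k\ge0}(D\cV M)^k$. So, for small $r$,
\begin{equation}\label{Delta}
\|\Delta\|\le C(\varrho+rL),\qquad \Delta=-r\cR\cL SMSX'+O(\varrho+r^2L).
\end{equation}
Insert this into \eqref{blind}. As $M$ commutes with $\cG$, $\cR$ and $\cL$, we obtain
\begin{equation}\label{key}
r\|\cG\cR\cL\,MSMSX'\|_\cU\le C(\varrho+r^2L).
\end{equation}
By \eqref{large} and \eqref{Xprime}, $M\Upsilon X'=M\Upsilon\Xi+\cL M\Upsilon MX'+\cV M\Upsilon v=O(r+\varrho+rL)$. Therefore
\[
MSMSX'=\tfrac14M^2X'+\tfrac14M(M\Upsilon X')+\tfrac12(M\Upsilon M)SX'=\tfrac14M^2X'+O(r+\varrho+rL).
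\]
With $\cK=\cG\cR\cL M^2$, inequality \eqref{key} now gives
\begin{equation}\label{KX}
\|\cK X'\|_\cU\le C(\varrho/r+r+rL).
\end{equation}

\emph{Step 3: a priori bounds.} We have $\langle\cK X',\phi_k\rangle=\cK_{\lambda_k}\langle X',\phi_k\rangle$. Apply Lemma \ref{coercive}(ii) to each component of \eqref{Xprime} and sum over $k$. Since $E\|\zeta_T\|_2^2\le C$, \eqref{KX} gives $L\le C(1+\varrho/r+rL)$. For small $r$ we conclude that
\begin{equation}\label{apriori}
L\le C(1+\varrho/r),\qquad \|v\|_\cU\le C(\varrho+r),\qquad \|\cK X'\|_\cU\le C(\varrho/r+r).
\end{equation}
By \eqref{Delta}, also $\|X\|\le C(1+\varrho/r)$. Averaging the first bound of Lemma \ref{gap} gives $\bar J+\bar J'\le C(1+\varrho^2/r^2)$. Averaging the third and using $\kappa_N\le r^2$ gives $\varrho^2\le C(\epsilon+r^4+r^2\varrho^2)$. So, for small $r$,
\[
\varrho^2\le C(\epsilon+r^4).
\]
It therefore suffices to prove that $\varrho\ge c\,r^{\chi/2}$ for small $r$.

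\emph{Step 4: the three cases.} We apply Lemma \ref{test} to \eqref{Xprime}.

In case (c), choose $k$ for which Assumption \ref{ass} fails. Since $E\zeta_0=\mu^{[N]}$, Lemma \ref{test}(iii), \eqref{large} and \eqref{apriori} give
\[
0<|\langle\mu-\ell_{\lambda_k}\one,\phi_k\rangle|\le C(\varrho+r).
\]
Hence $\varrho\ge c$ for small $r$.

In case (b), choose $k$ with $\Sigma_0\beta_k\ne0$ and $h_{\lambda_k}(T_*)=0$. Lemma \ref{test}(ii) with $\delta=r$ gives
\[
|\Sigma_0\beta_k|\sqrt r\le C(rL+\|v\|_\cU)\le C(r+\varrho).
\]
Hence $\varrho\ge c\sqrt r$ for small $r$.

In case (a), choose $k$ with $\Sigma_0\beta_k\ne0$ and $h_{\lambda_k}\not\equiv h_0$. Write $\lambda=\lambda_k$, $x=\langle X',\phi_k\rangle$ and $n_t=E[x_T|\cF_t]$, and let $\theta$ be the $dW^0$-integrand of $n$. By \eqref{rep},
\[
\cK_\lambda[h_\lambda(T-\cdot)n]=\cK_\lambda x+\cK_\lambda\cD_\lambda\langle v,\phi_k\rangle+\text{a deterministic function}.
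\]
By Lemma \ref{coercive}(i), the variance of the left side at time $t$ is at least $E\int_0^t\Gamma_\lambda(s,t)^2\theta_s^2ds$. Integrating in $t$ gives $\|\sqrt{\omega_\lambda}\,\theta\|_\cU\le\|\cK X'\|_\cU+C\|v\|_\cU$. Lemma \ref{test}(i) and \eqref{apriori} then give
\[
0<|\Sigma_0\beta_k|\,\|\sqrt{\omega_\lambda}\|_\cU\le C\big(\|\sqrt{\omega_\lambda}\,\theta\|_\cU+\|v\|_\cU\big)\le C(\varrho/r+r).
\]
Hence $\varrho\ge cr$ for small $r$.
\end{proof}

\section{An application to network security}

In the model of \cite[Section 5]{XGHG}, $x^i$ is the safety level of a user and $u^i$ is her investment in protection. We keep the parameters chosen there:
\[
A=D=\eta=\Sigma_0=1,\qquad B=R=H=2,\qquad Q=Q_T=\tfrac32,\qquad \mu_q=1,\qquad \mu=\one .
\]
Then $b=1$, $f\equiv3$ and $\mathring g_t=-3(1+e^{2(t-T)})$. We place one user at each node of an Erd\H{o}s--R\'enyi graph with edge probability $4/5$, drawn before the game starts. The limit graphon is $M\equiv4/5$. Here $E_N\ge1/5$ and $|\cC_l|=1$, so \eqref{old} gives no convergence.

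The only nonzero eigenvalue is $4/5$, with eigenfunction $\one$. A direct computation gives
\[
h_{4/5}(\tau)=\frac{9e^{-4\tau/5}-7}{2},\qquad \vartheta_{4/5}(0,s)=\frac{5-3e^{-4s/5}}{2},\qquad T_*=\frac54\ln\frac97\approx0.314 .
\]
Assumption \ref{ass} holds for every $T\ne T_*$. It fails at $T=T_*$, because $\ell_{4/5}<0$. We also have $QH\ne DQ_T$ and $D+2bQ_TH\ne0$. So all three regimes of Theorem \ref{minimax} occur: $\mathcal E_N(r)$ has order $r^2$ for $T<T_*$, order $1$ for $T=T_*$, and order $r$ for $T>T_*$.

Let $T>T_*$, so that the limit game has no equilibrium. The process $\varphi^\delta=\cT\psi^\delta$ does not depend on the label, and \eqref{strategy} becomes
\begin{equation}\label{security}
u^i_t=-\frac32x^i_t+\frac32\big(1+e^{2(t-T)}\big)-\frac{\deg(i)}{2N}(\cG\varphi^\delta)_t .
\end{equation}
On a random graph, these strategies do better than the worst-case bound. In Proposition \ref{transfer}, $d_N$ enters only through the middle term of \eqref{F}. Since $\varphi^\delta$ is a multiple of $\one$, we may replace $d_N$ there by
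\[
\hat d_N=\max_q\frac1{N^2}\Big|\sum_{l,k}m_{ql}\big(m_{lk}-\tfrac45\big)\Big| .
\]
Fix $q$ and condition on row $q$. The terms with $l=q$ vanish, and those with $k\in\{q,l\}$ contribute at most $2N$ to the sum. The rest is a sum of at most $N^2/2$ independent centered variables $(m_{ql}+m_{qk})(m_{lk}-\frac45)$, each with range of length at most $2$. By Hoeffding's inequality \cite{Hoeffding}, its absolute value exceeds $y$ with probability at most $2e^{-y^2/N^2}$. A union bound gives
\[
\hat d_N\le\frac{2+\sqrt{2\ln N}}N\qquad\text{with probability at least }1-\frac2N .
\]
Take $\delta=\sqrt{\ln N}/N$. On this event, \eqref{security} is an $\epsilon$-Nash equilibrium with
\[
\epsilon=O\big(\sqrt{\ln N}/N\big),\qquad \max_iJ_i=O\big(N/\sqrt{\ln N}\big).
\]
The graphs converge to $M$ in cut norm almost surely. By Theorem \ref{cost}, every profile with a Nash error of this order therefore has an average cost of at least this order.

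\section{Conclusions and future work}

For the scalar LQ-GMFG with common noise, solvability of the limit game without common noise suffices to construct decentralized $\epsilon$-Nash equilibria with $\epsilon\to0$, provided the graphs converge in cut norm and the initial means converge. Beyond the critical horizon, the costs diverge as $\epsilon\to0$. Under the conditions of Theorem \ref{minimax}, the optimal dependence on the graph error also changes there from quadratic to linear.

We have not proved that the terms $(E_N')^2$ and $\kappa_N$ in Theorem \ref{main} are optimal. Theorem \ref{minimax} covers neither the case $QH=DQ_T$ nor agents who learn the graph from observed states. Vector-valued states also remain open. In that setting $h_\lambda$ is a matrix whose inverse may have poles of higher order, so other exponents may appear.

\section*{Appendix}

\textbf{The proof of Lemma \ref{coercive}}

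\begin{proof}
(i) For a continuous function $\mathsf k$ on $\{0\le s\le t\le T\}$, write $(\mathsf k*n)_t=\int_{[0,t]}\mathsf k(s,t)dn_s$. The stochastic Fubini theorem and the martingale property give $\cV(\mathsf k*n)=(\cV\mathsf k)*n$ and $\cG(\mathsf k*n)=(\cG\mathsf k)*n$, where
\begin{align*}
(\cV\mathsf k)(s,t)&=\int_s^t\Psi(t,\tau)\mathsf k(s,\tau)d\tau,\\
(\cG\mathsf k)(s,t)&=-2Q_TH\Psi(T,t)\mathsf k(s,T)-\int_t^T\Psi(\tau,t)(2QH-Df_\tau)\mathsf k(s,\tau)d\tau .
\end{align*}
Lemma \ref{structure} with $v=0$ shows that
\begin{equation}\label{kernel}
\lambda\cL[h_\lambda(T-\cdot)n]=\mathsf k_\lambda*n,\qquad \mathsf k_\lambda(s,t)=h_\lambda(T-t)-\Psi(t,s)h_\lambda(T-s).
\end{equation}
The representation therefore holds with
\[
\Gamma_\lambda=\lambda\cG\mathsf y_\lambda,\qquad \mathsf y_\lambda=\sum_{k\ge0}(\lambda D\cV)^k\mathsf k_\lambda .
\]
The series converges uniformly in $(\lambda,s,t)$, so $\Gamma$ is jointly continuous. Taking $\lambda=0$ and $n\equiv1$ in \eqref{kernel}, and using $h_0(0)=1$, we also find $h_0(T-t)=\Psi(t,T)$.

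Suppose that $\lambda\ne0$, $s<T$ and $\omega_\lambda(s)=0$. Then $(\cG\mathsf y_\lambda)(s,\cdot)=0$ on $[s,T]$. Differentiating in $t$ gives $(2QH-Df_t)\mathsf y_\lambda(s,t)=0$. The function $2QH-Df$ is real analytic, and its value at $T$ is $2(QH-DQ_T)\ne0$. It thus has finitely many zeros, and $\mathsf y_\lambda(s,\cdot)=0$.

Since $\mathsf k_\lambda=\mathsf y_\lambda-\lambda D\cV\mathsf y_\lambda$, it follows that $\mathsf k_\lambda(s,\cdot)=0$. So $h_\lambda(T-t)$ is a constant multiple of $\Psi(t,T)=h_0(T-t)$ on $[s,T]$. The constant is $1$, as both functions equal $1$ at $t=T$. By analyticity, $h_\lambda\equiv h_0$. This proves (i).

(ii) If $h_\lambda(T-s)=0$, then $s<T$, and $h_\lambda\not\equiv h_0$ because $h_0>0$. In that case $\omega_\lambda(s)>0$ by (i). By continuity and compactness,
\[
\omega_\lambda(s)+h_\lambda(T-s)^2\ge c\qquad\text{for }|\lambda|\le1,\ 0\le s\le T .
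\]
Let $n$ be the martingale in \eqref{rep}, and let $\mathsf m$ be the measure on $[0,T]$ with $\mathsf m([0,t])=En_t^2$. Integrate the last inequality against $\mathsf m$. By It\^o's isometry, (i) and \eqref{rep},
\[
c\,En_T^2\le\|\cK_\lambda[h_\lambda(T-\cdot)n]\|_\cU^2+E(\zeta_T+\pi^v_T)^2 .
\]
Since $h_\lambda(T-\cdot)n=x+\cD_\lambda v$, estimate \eqref{pibound} bounds the right side by $C(\|\cK_\lambda x\|_\cU^2+\|v\|_\cU^2+E\zeta_T^2)$. Finally, \eqref{rep} gives $\|x\|^2\le C(En_T^2+\|v\|_\cU^2)$, and (ii) follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HMC} M. Huang, R.P. Malham\'e and P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Communications in Information and Systems, 6(3):221--252, 2006.
\bibitem{LL} J.M. Lasry and P.L. Lions, Mean field games, Japanese Journal of Mathematics, 2(1):229--260, 2007.
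\bibitem{HY} M. Huang and X. Yang, Linear quadratic mean field games: Decentralized $O(1/N)$-Nash equilibria, Journal of Systems Science and Complexity, 34, 2021; arXiv:2107.09168.
\bibitem{Lovasz} L. Lov\'asz, Large Networks and Graph Limits, American Mathematical Society, Providence, RI, 2012.
\bibitem{CH} P.E. Caines and M. Huang, Graphon mean field games and their equations, SIAM Journal on Control and Optimization, 59(6):4373--4399, 2021.
\bibitem{GTC} S. Gao, R.F. Tchuendom and P.E. Caines, Linear quadratic graphon field games, arXiv:2006.03964, 2020.
\bibitem{GCH} S. Gao, P.E. Caines and M. Huang, LQG graphon mean field games: Analysis via graphon invariant subspaces, IEEE Transactions on Automatic Control, 68(12):7482--7497, 2023.
\bibitem{ACL} A. Aurell, R. Carmona and M. Lauri\`ere, Stochastic graphon games: II. The linear-quadratic case, Applied Mathematics and Optimization, 85(3):39, 2022.
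\bibitem{LS} D. Lacker and A. Soret, A label-state formulation of stochastic graphon games and approximate equilibria on large networks, Mathematics of Operations Research, 48(4):1987--2018, 2023.
\bibitem{NT} E. Neuman and S. Tuschmann, Stochastic graphon games with memory, arXiv:2411.05896, 2024.
\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, The Annals of Probability, 44(6):3740--3803, 2016.
\bibitem{XGHG} D. Xu, Z. Gou, N. Huang and S. Gao, Linear-quadratic graphon mean field games with common noise, arXiv:2401.09030, 2024.
\bibitem{CS} W. Chen and J. Shi, Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications, arXiv:2612.21350, 2026.
\bibitem{LF} H. Liu and D. Firoozi, Infinite-dimensional LQ mean field games with common noise: Small and arbitrary finite time horizons, arXiv:2601.13493, 2026.
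\bibitem{Djete} M.F. Djete, Non-exchangeable mean field games with moderate interactions and common noise, arXiv:2605.14901, 2026.
\bibitem{Yong} J. Yong, Linear forward-backward stochastic differential equations, Applied Mathematics and Optimization, 39:93--119, 1999.
\bibitem{MY} J. Ma and J. Yong, Approximate solvability of forward-backward stochastic differential equations, Applied Mathematics and Optimization, 45:1--22, 2002.
\bibitem{HZ} M. Huang and M. Zhou, Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach, IEEE Transactions on Automatic Control, 65(4):1397--1412, 2020.
\bibitem{Lacker} D. Lacker, Mean field games via controlled martingale problems: Existence of Markovian equilibria, Stochastic Processes and their Applications, 125(7):2856--2894, 2015.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58(301):13--30, 1963.
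\end{thebibliography}

\end{document}
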